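\documentclass[12pt]{amsart}
\usepackage[text={500pt,650pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nul}{\varnothing}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Strong replica symmetry for quantum data]{Strong replica symmetry for quantum data\\and the entropy of random circuits of fixed depth}
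\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal Bayesian inference in which the data, and possibly the signal, are quantum, so that there is no posterior from which to draw replicas. For finite-dimensional spins, assuming symmetry among spins and concentration of the free energy, we prove that strong replica symmetry holds nevertheless. Once a small random number of spins is revealed, all noncommutative multioverlaps concentrate, and any fixed number of spins have asymptotically the conditional entropies that they would have if each came with its own independent copy of the data. The dimension of the data is unrestricted. We deduce a replica symmetric formula for the von Neumann entropy produced by a circuit of fixed depth whose layers consist of copies of arbitrary quantum channels and are joined by uniformly random permutations. The limiting entropy density is the infimum of a Bethe functional over the fixed points of density evolution with quantum messages. This covers regular LDPC codes on classical-quantum channels and the entanglement of noisy or monitored all-to-all circuits of fixed depth.
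\end{abstract}
\maketitle

\section{Introduction}

Inference is called Bayes-optimal when the statistician knows the joint law of the signal and the data, and physicists have long held that such problems are replica symmetric. Barbier and Panchenko \cite{BP} gave this principle a strong and model-independent form. Assuming a product prior, symmetry among spins and concentration of the free energy, they showed that a small perturbation makes every multioverlap concentrate. Finitely many spins then behave as independent draws from independent random marginals. Their stated motivation was the derivation of replica symmetric formulas on sparse graphs, where the order parameter is the whole law of a marginal. Such formulas were obtained under convexity conditions in \cite{CKPZ,CHL}; see \cite{DM} for the difficulties that arise without them.

Sparse models whose data are quantum states appear in two lines of work. The first concerns codes on classical-quantum channels. There, belief propagation with quantum messages \cite{Renes} gives decoders, and hence one-sided bounds on the Holevo information; see \cite{MPRP} for LDPC codes on pure-state channels. The second concerns all-to-all circuits with noise or measurements, which Nahum, Roy, Skinner and Ruhman \cite{NRSR} proposed to study through ``quantum trees''. Analytic work on random circuits commonly replaces the von Neumann entropy by a R\'enyi entropy, as in \cite{SLR,SV}. In both cases one would like to know whether a calculation on the tree gives the true entropy on the random graph and, if the tree has several fixed points, which one is selected. As far as we know, even the existence of the limit was open for general quantum gates.

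The classical theory does not carry over. There are no replicas, no Nishimori identity and no exchangeable array of spins. One can still reveal a few spins \cite{Mon,CKPZ,BH} to make conditional mutual informations small. But although states with zero conditional mutual information are rigid \cite{HJPW}, states for which it is small need not be close to any of them \cite{ILW,CSW}. Moreover, conditional independence is only the thermal half of strong replica symmetry. The half that is specific to \cite{BP} says that the marginals themselves are independent, and a quantum spin has no marginal that is a random variable.

In this paper we prove both halves for quantum data, for finite-dimensional spins and under analogues of the symmetry and concentration assumptions of \cite{BP}. The marginal of a spin is replaced by its Connes cocycle, and multioverlaps become operators on the data space. Theorem~\ref{ThMO} says that these concentrate, and Theorem~\ref{ThDec} turns this into a decoupling of entropies. We then carry out the programme of \cite{BP} in this setting. Theorem~\ref{ThRS} gives the replica symmetric formula for randomly wired layered circuits of any fixed depth, with no commutativity, convexity or strong-noise condition on the gates.

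Several ingredients come from earlier work. Moments of cocycles were introduced as a notion of weak convergence of quantum experiments by Gu\c{t}\u{a} and Jen\v{c}ov\'a \cite{GJ}. Lemma~\ref{LemStab} is a stable form of Petz's equality condition \cite{Petz}, proved by the resolvent method of Carlen and Vershynina \cite{CV}. Extracting noncommutative moments from a function with matrix coefficients is in the spirit of de la Salle \cite{dlS}. Proposition~\ref{PropFdS} plays the part that the Franz--de Sanctis identities \cite{FdS} play in \cite{BP}. For the formula we use spatial coupling as a proof technique, following \cite{GMU}, with the shift argument of \cite{YJNP,KYMP}. The usual convexity argument showing that coupling preserves the entropy is replaced by strong replica symmetry.

\section{Setting and main results}

\subsection{Optimal inference from quantum data: base model}
All Hilbert spaces are finite-dimensional, and a \emph{channel} is a completely positive trace-preserving map. We write $H$ for the von Neumann entropy, $I$ for the (conditional) mutual information, and $D(\alpha\|\beta):=\tr\alpha(\ln\alpha-\ln\beta)$ for positive operators. The norms $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. Identity tensor factors are omitted. We freely use strong subadditivity, data processing, and the bounds
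\begin{equation}\label{basic}
|H(AB)-H(B)|\le\ln\dim A\,,\qquad \omega_{AB}\le(\dim A)\,\omega_B\,.
\end{equation}

For each $N$ we are given a state $\rho$ of $n=n_N$ \emph{spins} $Q_1,\dots,Q_n$ and of the \emph{data} $B$. Each spin is a copy of $\C^q$ with $q$ fixed, while $B$ is arbitrary. A classical signal $x\sim P^*$ observed through states $\rho_x$ corresponds to $\rho=\sum_xP^*(x)|x\ra\la x|\otimes\rho_x$. We assume \emph{symmetry among spins}: for every permutation $\pi$ of the spins there is a unitary $U_\pi$ on $B$ with
\begin{equation}\label{sym}
(\pi\otimes U_\pi)\,\rho\,(\pi\otimes U_\pi)^*=\rho\,.
\end{equation}
This can always be arranged by shuffling the spins and appending the permutation to the data.

The \emph{free energy} of data in the state $\omega$ is the observable $-\ln\omega$, which classically is minus the logarithm of the evidence. Its mean is $H(\omega)$ and its variance is
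\[
\Var(\omega):=\tr\omega\big(\ln\omega+H(\omega)\big)^2 .
\]

\subsection{Examples: sparse random circuits}\label{SecEx}
Fix a depth $T\ge2$, integers $d_1,\dots,d_{T-1}\ge1$, and $d_0=d_T=0$. For $1\le t\le T$ fix a \emph{gate} $\Gamma_t$, which is a channel from $d_{t-1}$ wires of type $t-1$ to $d_t$ wires of type $t$ and a \emph{register} $C_t$. A wire of each type carries a fixed Hilbert space. In particular $\Gamma_1$ is a state. Layer $t$ consists of $N$ copies of $\Gamma_t$. Its $d_tN$ outputs are joined to the inputs of layer $t+1$ by a uniform permutation, independently for each $t$. Let
\[
H_N:=\text{the entropy of the joint state of all the registers, given the permutations.}
\]

For a first example take $T=2$. A gate of the first layer draws $k$ uniform bits, outputs $d$ copies of each, and stores a state $\rho_x$ for each bit $x$. A gate of the second layer splits its inputs into $d$ groups of $k$ and stores their parities. This is the $(d,k)$-regular LDPC ensemble on the channel $x\mapsto\rho_x$. The entropy of the transmitted word given the channel outputs, for a uniformly chosen coset of the code, is
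\[
kN\big(\ln2+\tfrac12H(\rho_0)+\tfrac12H(\rho_1)\big)-H_N\,.
\]

For a second example take all $d_t=2$. Let the first layer prepare qudits, the middle layers apply two-qudit unitaries, and each gate of the last layer store one of its inputs. Then $H_N$ is the half-system entanglement entropy of an all-to-all circuit. Noise can be included in the gates. A random choice among finitely many unitaries, or a measurement outcome, can be written in the register. The mean entanglement entropy of a monitored circuit is then the difference of two quantities of the form $H_N$, with and without the final qudits. Finally, classical gates give sparse versions of multi-layer inference models.

We assume that permuting the inputs or the outputs of $\Gamma_t$ has the same effect as a unitary on $C_t$. This costs no generality: permuting them at random and storing the permutations in $C_t$ only adds $\sum_t\ln(d_{t-1}!\,d_t!)$ to $\E H_N/N$.

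\subsection{Perturbed model and multioverlaps concentration}
We return to the base model.

\subsubsection*{Perturbed model}
Take integers $s=s_N$ and $r_N$ with
\begin{equation}\label{scales}
s_N\to\infty\,,\qquad s_N/r_N\to0\,,\qquad r_N\le n/2\,.
\end{equation}
The perturbed data are $B_r:=BQ_{n-r+1}\cdots Q_n$, and $\E_r$ is the average over $r\in\{0,\dots,r_N-1\}$. Revealing these spins changes the entropy of the data by at most $r_N\ln q$. We assume that the free energy concentrates in the presence of side observations: for every fixed channel $\Lambda$ defined on one spin,
\begin{equation}\label{conc}
\max_{r<r_N}\Var\big(\text{state of }\Lambda(Q_1)\cdots\Lambda(Q_{s})B_r\big)=o(s_N^2)\,.
\end{equation}
For circuits of fixed depth made of $O(N)$ gates of bounded size this variance is $O(N)$ (see the Appendix), so that \eqref{conc} holds when $s_N/\sqrt N\to\infty$.

Let $\ph$ be the state of $B_r$, restrict $B_r$ to its support, and write $\la x\ra:=\tr\ph x$. Fix $\eta\in(0,1)$. For $S\subseteq\{1,\dots,n-r\}$, let $\sigma_S$ be the state of $(Q_i)_{i\in S}$ and $B_r$ after each of these spins has passed through the channel $x\mapsto(1-\eta)x+\eta\tr(x)/q$. By \eqref{basic},
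\begin{equation}\label{comp}
(\eta/q)^{|S|}\ph\le\sigma_S\le q^{|S|}\ph\,.
\end{equation}
The \emph{cocycle} $u_S(t):=\sigma_S^{it}\ph^{-it}$, $t\in\R$, is a unitary matrix whose entries are operators on $B_r$. A \emph{polynomial} $P(u)$ is a noncommutative polynomial, independent of $N$, in the entries of $u(t)$ and $u(t)^*$ at finitely many times. The \emph{multioverlaps} are the operators
\[
R_P:=\frac1{n-r}\sum_{i\le n-r}P(u_i)\,.
\]
For a classical model with posterior marginals $\mu_i$, the matrix $u_i(t)$ is diagonal with entries $((1-\eta)\mu_i(a)+\eta/q)^{it}$. The $R_P$ then approximate the empirical average of any continuous function of $\mu_i$, in particular the Gibbs averages of the multioverlaps of \cite{BP}.

\subsubsection*{Main results for general data}

\begin{theorem}[Multioverlap concentration]\label{ThMO}
Assume \eqref{sym}, \eqref{scales} and \eqref{conc}. For every $\eta\in(0,1)$ and every polynomial $P$,
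\[
\lim_{N\to\infty}\E_r\big\la(R_P-\la R_P\ra)^*(R_P-\la R_P\ra)\big\ra=0\,.
\]
\end{theorem}

The operational consequence involves neither $\eta$ nor cocycles. For a state $\omega$ on $A\otimes B$ and a completely positive map $\Theta$ defined on $A$, put
\[
J_\Theta(\omega):=D\big((\Theta\otimes\id)\omega\,\big\|\,1\otimes\omega_B\big).
\]
If $\Theta$ is a channel, $-J_\Theta$ is the entropy of its output given $B$. Let $\rho^{(k)}$ be the state of $Q_1\cdots Q_kB_r$. We regard $(\rho^{(1)})^{\otimes k}$ as a state of $k$ spins with data $B_r^{\otimes k}$.

\begin{theorem}[Asymptotic decoupling]\label{ThDec}
Assume \eqref{sym}, \eqref{scales} and \eqref{conc}. For every fixed $k$ and every fixed completely positive map $\Theta$ defined on $k$ spins,
\[
\lim_{N\to\infty}\E_r\big|J_\Theta(\rho^{(k)})-J_\Theta\big((\rho^{(1)})^{\otimes k}\big)\big|=0\,.
\]
\end{theorem}

Thus the one-spin state $\rho^{(1)}$ determines, asymptotically, the conditional entropy of any further observation of finitely many spins. No closeness in trace norm is asserted.

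\subsection{Sparse random circuits: the replica symmetric formula}\label{SecRS}
Let $\tau_t$ be the state of one output of $\Gamma_t$ when its inputs are in the state $\tau_{t-1}^{\otimes d_{t-1}}$. By induction on $t$, wires of type $t$ never leave the support of $\tau_t$, so we take $\tau_t$ invertible. For $\tau=\tau_t$, with eigenvalues $\tau(a)$, let $|\tau\ra:=\sum_a\tau(a)^{1/2}|aa\ra$.

\subsubsection*{Quantum messages}
A \emph{message} of type $t$ is a channel $W$ from a wire of type $t$ to some system $E_W$. Used \emph{backward}, it is applied to the wire. Used \emph{forward}, it supplies the wire and $E_W$ in the state $(\id\otimes W)(|\tau\ra\la\tau|)$. Every state whose marginal on the wire is $\tau$ has this form for a unique $W$. With $\|\cdot\|_\diamond$ the diamond norm, let
\[
\delta(W,W'):=\inf\big\{\|W-\Lambda\circ W'\|_\diamond:\Lambda\text{ a channel}\big\}.
\]
We identify messages at Le Cam distance $\max(\delta(W,W'),\delta(W',W))$ zero, and let $\mathcal M_t$ be the completion for this distance. We write $W\preceq W'$ if $\delta(W,W')=0$. The least message $\nul$ is the trace and the greatest is $\id$. For two messages of the same type, let
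\[
e(W,V):=I(E_W;E_V)\quad\text{in the state }(W\otimes V)(|\tau\ra\la\tau|)\,.
\]

Call the inputs and outputs of a gate its \emph{legs}. Attach a forward message to each input of $\Gamma_t$ and a backward message to each output. With $E_1,E_2,\dots$ their systems, set
\[
G_t:=H(C_tE_1E_2\cdots)-\sum_jH(E_j)\,.
\]
If one leg is left free, the same construction gives an \emph{outgoing message} on that leg, whose system consists of $C_t$ and the other $E_j$. It is a forward message if the leg is an output and a backward message if it is an input.

A \emph{configuration} is a list $m=(W_t,V_t)_{t<T}$ with $W_t,V_t\in\mathcal M_t$. Attach $W_{t-1}$ to the inputs and $V_t$ to the outputs of each $\Gamma_t$. The outgoing messages form a new configuration $\Phi(m)$, and $\Phi$ is called density evolution. The \emph{Bethe functional} is
\[
\cB(m):=\sum_{t\le T}G_t(m)+\sum_{t<T}d_t\,e(W_t,V_t)\,.
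\]
Lemma~\ref{LemMsg} shows that $\Phi$ and $\cB$ extend continuously to the completion.

\subsubsection*{Main result for circuits}

\begin{theorem}[Replica symmetric formula]\label{ThRS}
For any fixed depth and any fixed gates as in Section~\ref{SecEx},
\[
\lim_{N\to\infty}\frac{H_N}N=\inf\big\{\cB(m):\Phi(m)=m\big\}\qquad\text{in }L^2 .
\]
\end{theorem}

The formula holds for all values of the parameters, including at phase transitions. The infimum runs over the completion, and we do not claim that messages of finite dimension attain it. Depths growing with $N$ are not covered.

\subsection{Outline of the paper}
Section~\ref{SecMO} proves Theorem~\ref{ThMO}. We first show that entropies and moments of cocycles determine each other, uniformly in the dimension. Cocycles of different spins are then shown to commute asymptotically, so that a multioverlap can be measured without disturbing a spin. Concentration of the free energy prevents the outcome from affecting any entropy, hence any moment, and this forces the multioverlap to be constant. Section~\ref{SecDec} deduces Theorem~\ref{ThDec}, and Section~\ref{SecFormula} proves Theorem~\ref{ThRS}. The variance bound is in the Appendix.

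\section{Multioverlap concentration: proof of Theorem~\ref{ThMO}}\label{SecMO}

Constants $C$ do not depend on $N$ or on the dimension of the data. If $K^{-1}\beta\le\alpha\le K\beta$, the L\"owner--Heinz inequality gives
\begin{equation}\label{LH}
\|\alpha^z\beta^{-z}\|\le K^{1/2}\qquad\text{for }|\re z|\le1/2\,.
\end{equation}
We also use Vitali's theorem: a uniformly bounded sequence of analytic functions on a connected domain that tends to zero on a set of uniqueness tends to zero everywhere, with all its derivatives.

\subsection{Entropies and moments}
Let $\ph$ be an invertible state on $B$. For operators on $\C^l\otimes B$, put $[X]:=\|\ph^{-1/2}X\ph^{-1/2}\|$ and, for $m\ge2$,
\[
\cT(X_1,\dots,X_m):=\int_0^\infty\tr\big[X_1(\ph+\lambda)^{-1}\cdots X_m(\ph+\lambda)^{-1}\big]\,d\lambda\,.
\]
Write $\cT_m(X)$ when all $m$ arguments equal $X$. With $g:=\ph(\ph+\lambda)^{-1}$ and $K_j:=\ph^{-1/2}X_j\ph^{-1/2}$, the integrand is $\tr[gK_1\cdots gK_m]$. We have
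\begin{equation}\label{Tbounds}
|\cT(X_1,\dots,X_m)|\le\frac l{m-1}\prod_j[X_j]\,,\qquad|\cT(X_1,\dots,X_m)|\le\|X_1\|_1\prod_{j\ge2}[X_j]\,.
\end{equation}
The first bound is H\"older's inequality with $\int g^md\lambda=\ph/(m-1)$. For the second, write the integrand as $\tr[X_1hK_2g\cdots gK_mh]$ with $h=\ph^{1/2}(\ph+\lambda)^{-1}$, and use $\int h^2d\lambda=1$.

If $X$ is Hermitian and $[X]\le1$, then
\begin{equation}\label{series}
D(\ph-X\|\ph)+\tr X=\sum_{m\ge2}\frac{\cT_m(X)}m\,.
\end{equation}
Indeed, after replacing $X$ by $\eps X$, the left side has derivative
\[
\tr X\big(\ln\ph-\ln(\ph-\eps X)\big)=\int_0^\infty\tr X\big[(\ph-\eps X+\lambda)^{-1}-(\ph+\lambda)^{-1}\big]d\lambda=\sum_{m\ge2}\eps^{m-1}\cT_m(X)\,.
\]
Now let $\sigma$ be a state on $A\otimes B$ with marginal $\ph$, and let $\Theta$ be completely positive with output $\C^l$. By \eqref{basic}, $(\Theta\otimes\id)\sigma\le K\ph$ with $K$ depending only on $\Theta$. For $X=\ph-K^{-1}(\Theta\otimes\id)\sigma$, \eqref{series} gives
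\begin{equation}\label{Jseries}
K^{-1}J_\Theta(\sigma)=(l-\tr X)\ln K-\tr X+\sum_{m\ge2}\frac{\cT_m(X)}m\,,\qquad|\cT_m(X)|\le\frac l{m-1}\,.
\end{equation}

\begin{lemma}[Entropies and moments determine each other]\label{LemDict}
Fix $A$ and $c\in(0,1)$. Consider states $\sigma$ on $A\otimes B$, with $B$ arbitrary, such that $\ph=\sigma_B$ is invertible and $\sigma\ge c\ph$. Let $\sigma_{ab}$ be the entries of $\sigma$ and $u(t)=\sigma^{it}\ph^{-it}$. Say that two sequences of such states \emph{agree} on a quantity if the difference of its two values tends to zero. The following are equivalent.
\begin{enumerate}
\item[(a)] They agree on $\tr\ph P(u)$ for every polynomial $P$.
\item[(b)] They agree on every $\cT(\sigma_{a_1b_1},\dots,\sigma_{a_mb_m})$.
\item[(c)] They agree on $J_\Theta$ for every completely positive $\Theta$.
\item[(d)] They agree on $J_\Theta$ for every channel $\Theta$.
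\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). For $0<\theta<1/2$ let $K^\theta:=\ph^{-\theta}\sigma^{2\theta}\ph^{-\theta}$ and $\sigma^{(\theta)}:=\ph^{1/2}K^\theta\ph^{1/2}$. By \eqref{LH}, $\|K^\theta\|\le C$. Also $\sigma^{(\theta)}=x\sigma x^*$, where $x=\ph^z\sigma^{-z}$ and $z=1/2-\theta$, and $\|x-1\|\le Cz$ by \eqref{LH} and the Schwarz lemma. Hence $\|\sigma^{(\theta)}-\sigma\|_1\le Cz$. By the second bound in \eqref{Tbounds}, it suffices to prove agreement on $\cT(X_1,\dots,X_m)$ when $X_j=\ph^{1/2}K_j\ph^{1/2}$ and the $K_j$ are entries of $K^\theta$, for fixed $\theta$.

Put $K_j(t):=\ph^{it}K_j\ph^{-it}$. This is an entry of $(\ph^{z}\sigma^{-z})(\sigma^{z'}\ph^{-z'})$ with $z=it-\theta$ and $z'=it+\theta$. The $\ph$-expectation of a product of entries of matrices $\ph^z\sigma^{-z}$ and $\sigma^z\ph^{-z}$, each with its own variable $z$, is analytic and uniformly bounded on the product of the strips $|\re z|<1/2$. By (a) the sequences agree on it when all variables are imaginary. By Vitali's theorem they therefore agree on
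\begin{equation}\label{Kmom}
\tr\ph K_1(t_1)\cdots K_m(t_m)\,,\qquad t\in\R^m .
\end{equation}

In an eigenbasis of $\ph$, with eigenvalues $e^{x_i}$,
\[
\cT(X_1,\dots,X_m)=\sum_{i_1,\dots,i_m}F(x_{i_1},\dots,x_{i_m})(K_1)_{i_1i_2}\cdots(K_m)_{i_mi_1}\,,\qquad F(x):=\int_0^\infty\prod_{j\le m}\frac1{1+\lambda e^{-x_j}}\,d\lambda\,.
\]
The function $f(x):=F(x)/\sum_je^{x_j}$ is invariant under adding a constant to all coordinates. Keeping only the two extreme factors in $F$ and using Cauchy--Schwarz gives $f(x)\le e^{-(\max x-\min x)/2}$. Moreover $f$ is analytic for $|\operatorname{Im}x_j|<\pi/4$, where $|f(x)|\le Cf(\re x)$. So $f$ is a Schwartz function of the differences of the coordinates, and $f(x)=\int e^{it\cdot x}\hat f(t)\,dt$ with $\hat f$ integrable on the hyperplane $\sum_jt_j=0$. Consequently
\[
\cT(X_1,\dots,X_m)=\sum_{j\le m}\int\hat f(t)\tr\big[\ph^{it_1}K_1\cdots\ph^{1+it_j}K_j\cdots\ph^{it_m}K_m\big]\,dt\,.
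\]
Since the $t_j$ sum to zero, each trace has the form \eqref{Kmom} after a cyclic rotation. Dominated convergence gives (b).

(b)$\Rightarrow$(c). Use \eqref{Jseries}. The entries of $X$ are fixed linear combinations of the $\sigma_{ab}$, because $\ph=\sum_a\sigma_{aa}$, and $\tr X=\cT(X,\ph)$. The implication (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(b). Let $\Xi$ be a Hermiticity-preserving linear map from operators on $A$ to $m\times m$ matrices, and let $X=(\Xi\otimes\id)\sigma$. For small real $\eps$,
\[
\Theta_\eps(x):=\frac1{3m}\Big(\tr(x)\,1-\eps\,\big[\Xi(x)\oplus\Xi(x)\oplus(-2\Xi(x))\big]\Big)
\]
is a channel, and by \eqref{series}
\[
J_{\Theta_\eps}(\sigma)=-\ln(3m)+\frac1{3m}\sum_{j\ge2}\frac{2+(-2)^j}j\,\eps^j\,\cT_j(X)\,.
\]
These series are uniformly bounded on a fixed complex disc, so the sequences agree on each coefficient, and thus on $\cT_m(X)$. This quantity is a polynomial of degree $m$ in $\Xi$. Hermiticity-preserving maps are a real form of the space of all linear maps, so the agreement extends to all $\Xi$. Take $\Xi(x)=\sum_jx_{a_jb_j}|j\ra\la j+1|$ with indices modulo $m$. Then $\cT_m(X)=m\,\cT(\sigma_{a_1b_1},\dots,\sigma_{a_mb_m})$.

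(b)$\Rightarrow$(a). Consider bounded families of operators indexed by $\lambda>0$ and by the states of both sequences, with the supremum norm. Let $\cY$ be the unital $C^*$-algebra generated by the entries of $Y:=(\ph+\lambda)^{-1/2}\sigma(\ph+\lambda)^{-1/2}$. It contains $g=\sum_aY_{aa}$. Since $1-g+Y\ge c$ and
\[
\lambda(\sigma+\lambda)^{-1}=(1-g)^{1/2}(1-g+Y)^{-1}(1-g)^{1/2},
\]
the algebra $\cY$ contains $f(\ph/\lambda)$ and the entries of $f(\sigma/\lambda)$ for every $f$ continuous on $[0,\infty]$.

Let $\cY_0$ be the linear space of $y\in\cY$ for which both families $(\ph/\lambda)^{\pm1/2}y$ are bounded. It contains $\kappa(\ph/\lambda)$, where $\kappa(x):=(x^{1/2}+x^{-1/2})^{-1}$. If $y\in\cY_0$, then $(\sigma/\lambda)^{\pm1/2}y$ are bounded by \eqref{LH}. For a continuous cutoff $\chi$ with compact support in $(0,\infty)$, it follows that
\[
\|(\sigma/\lambda)^{it}y-(\sigma/\lambda)^{it}\chi(\sigma/\lambda)y\|\le C\sup|(1-\chi)\kappa|\,,
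\]
which can be made arbitrarily small. So the entries of $(\sigma/\lambda)^{it}y$ lie in $\cY$, and by \eqref{LH} again they lie in $\cY_0$. The same holds for $(\ph/\lambda)^{it}y$. As $u(t)=(\sigma/\lambda)^{it}(\ph/\lambda)^{-it}$, we conclude that $P(u)\kappa(\ph/\lambda)\in\cY$ for every polynomial $P$. By scaling,
\[
\int_0^\infty\tr\big[P(u)\kappa(\ph/\lambda)g^2\big]\,d\lambda=c_0\tr\ph P(u)
\]
with an absolute constant $c_0>0$. Replacing $P(u)\kappa(\ph/\lambda)$ by a polynomial in the $Y_{ab}$ at distance $\eps$ changes the integral by at most $\eps\int\tr g^2d\lambda=\eps$. It also turns the integral into a fixed linear combination of the quantities in (b).
\end{proof}

\subsection{Stability of data processing}

\begin{lemma}\label{LemStab}
Let $\alpha$ be an invertible state and $C^{-1}\alpha\le\beta\le C\alpha$. Let $U$ be an isometry into a space $\mathcal H'\otimes E$, and suppose that $\alpha':=\tr_EU\alpha U^*$ and $\beta':=\tr_EU\beta U^*$ are invertible. All of these may depend on $N$. If $D(\alpha\|\beta)-D(\alpha'\|\beta')\to0$, then for fixed $t$ the unitaries $u=\alpha^{it}\beta^{-it}$ and $u'=\alpha'^{it}\beta'^{-it}$ satisfy
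\[
\|(u'U-Uu)\alpha^{1/2}\|_2\to0\,,\qquad\|(u'^*U-Uu^*)\alpha^{1/2}\|_2\to0\,.
\]
\end{lemma}

\begin{proof}
On spaces of operators with the Hilbert--Schmidt product, define $\Delta y:=U\beta U^*y\alpha^{-1}$, $\Delta'y:=\beta'y\alpha'^{-1}$, and the isometry $\iota(x\alpha'^{1/2}):=xU\alpha^{1/2}$. The inequality $\tr[U^*x^*U\beta U^*xU]\le\tr[x^*\beta'x]$ says that $\iota^*\Delta\iota\le\Delta'$. Put $\xi':=\alpha'^{1/2}$, $\xi:=\iota\xi'$ and
\[
w_\lambda:=(\Delta+\lambda)^{-1}\xi-\iota(\Delta'+\lambda)^{-1}\xi'.
\]
Expanding the quadratic form gives
\[
\lambda\|w_\lambda\|_2^2\le(w_\lambda,(\Delta+\lambda)w_\lambda)\le(\xi,(\Delta+\lambda)^{-1}\xi)-(\xi',(\Delta'+\lambda)^{-1}\xi')\,.
\]
The integral of the right side over $\lambda>0$ is $-(\xi,\ln\Delta\,\xi)+(\xi',\ln\Delta'\xi')=D(\alpha\|\beta)-D(\alpha'\|\beta')$, which tends to zero. Also $\|w_\lambda\|_2\le C\min(\lambda^{-1},\lambda^{-3/2})$, because $\lambda w_\lambda=\iota\Delta'(\Delta'+\lambda)^{-1}\xi'-\Delta(\Delta+\lambda)^{-1}\xi$ and $\|\Delta^{1/2}\xi\|_2^2=\|\Delta'^{1/2}\xi'\|_2^2=\tr\beta\le C$. Hence, for $0<z<1/2$,
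\[
(U\beta^z\alpha^{-z}-\beta'^z\alpha'^{-z}U)\alpha^{1/2}=\Delta^z\xi-\iota\Delta'^z\xi'=-\frac{\sin\pi z}\pi\int_0^\infty\lambda^zw_\lambda\,d\lambda\longrightarrow0\,.
\]
The left side is analytic and, by \eqref{LH}, uniformly bounded for $|\re z|<1/2$. Vitali's theorem, applied to its pairings with unit vectors, gives the convergence at $z=it$. This is the second claim. The first follows from $u'U-Uu=u'(Uu^*-u'^*U)u$ and $\|\alpha^{-1/2}u\alpha^{1/2}\|\le C$.
\end{proof}

\subsection{Thermal pure state}\label{SecThermal}
Let $h(j)$ be the entropy of one spin given $B$ and $j$ other spins. It is well defined by \eqref{sym}, nonincreasing, and at most $\ln q$ in absolute value. By telescoping,
\[
\E_r\,I(Q_1;Q_2\cdots Q_s\mid B_r)=\E_r\big[h(r)-h(r+s-1)\big]\le\frac{2s\ln q}{r_N}\,.
\]
Thus all but a vanishing fraction of the values of $r$ satisfy
\begin{equation}\label{good}
I(Q_1;Q_2\cdots Q_s\mid B_r)\le(s/r_N)^{1/2}\to0\,.
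\end{equation}
The quantities in Theorems~\ref{ThMO} and~\ref{ThDec} are bounded. It is therefore enough to show that they vanish along every sequence $r=r(N)$ obeying \eqref{good}. We fix such a sequence until the end of Section~\ref{SecDec}.

Write $x\approx y$ if $\|(x-y)\ph^{1/2}\|_2\to0$. For matrices this can be checked entry by entry, and by \eqref{comp} one may replace $\ph$ by $\sigma_S$ for fixed $S$. The relation is preserved under left multiplication by bounded operators, and under right multiplication by any $z$ with $\|\ph^{-1/2}z\ph^{1/2}\|\le C$. By \eqref{LH}, such $z$ include all polynomials in cocycles and all multioverlaps.

\begin{lemma}[Asymptotic commutation]\label{LemComm}
For fixed $S$ and $i\notin S$ we have $u_{S\cup\{i\}}(t)\approx u_i(t)u_S(t)$. For $i\ne j$ and polynomials $P,P'$ we have $P(u_i)P'(u_j)\approx P'(u_j)P(u_i)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LemStab} with $\alpha=\sigma_{S\cup\{i\}}$, $\beta=1\otimes\sigma_S$ and the partial trace over the spins in $S$. The loss of relative entropy is $I(Q_i;Q_S\mid B_r)$ in the state $\alpha$, which vanishes by \eqref{good} and data processing. So $\sigma_{S\cup\{i\}}^{it}\sigma_S^{-it}\approx u_i(t)$. Multiplying on the right by $u_S(t)$ gives the first claim.

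In particular $v(t):=\sigma_{\{1,2\}}^{it}\sigma_2^{-it}\approx u_1(t)$, and likewise for the adjoints. Fix $t'$ and put
\[
y(t):=\ph^{it'}u_1(t)\ph^{-it'}=u_1(t')^*u_1(t+t')\,.
\]
Conjugation by $\sigma_2^{it'}$ preserves the norm $\|x\sigma_2^{1/2}\|_2$, hence the relation $\approx$. Therefore
\[
u_2(t')y(t)u_2(t')^*=\sigma_2^{it'}u_1(t)\sigma_2^{-it'}\approx\sigma_2^{it'}v(t)\sigma_2^{-it'}=v(t')^*v(t+t')\approx y(t)\,.
\]
So $u_2(t')$ asymptotically commutes with every $y(t)$, and with their adjoints since they are unitary. As $y(-t')=u_1(t')^*$, it asymptotically commutes with every $u_1(t)$, and again adjoints may be inserted. The two matrices act on different spins, so the entries of their commutator are the commutators of their entries. The second claim follows, with an error independent of $i\neq j$ by \eqref{sym}.
\end{proof}

\subsection{Measuring a multioverlap}
Splitting $P$ into real and imaginary parts and rescaling, we may assume that $P(u)$ is Hermitian and that $R:=R_P$ has norm at most $1/2$. The unitaries $U_\pi$, for permutations of the unrevealed spins, permute the $P(u_i)$ and so commute with $R$.

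\begin{lemma}\label{LemCentral}
We have $\|[R,\sigma_1]\|_1\to0$.
\end{lemma}

\begin{proof}
By the formula for $y(t)$ above, $R(t):=\ph^{it}R\ph^{-it}$ is again a multioverlap. Lemma~\ref{LemComm} then shows that $\sigma_1^{it}R\sigma_1^{-it}=u_1(t)R(t)u_1(t)^*\approx R(t)$, and that this operator asymptotically commutes with $R$. In an eigenbasis of $\sigma_1$, with eigenvalues $\lambda_a$, define the measure
\[
\nu:=\sum_{a,b}\lambda_b|R_{ab}|^2\,\delta_{\ln(\lambda_a/\lambda_b)}\,,\qquad\text{so that}\qquad\hat\nu(t)=\tr\big[\sigma_1R\,\sigma_1^{it}R\sigma_1^{-it}\big].
\]
The asymptotic commutation gives $\hat\nu(t)-\hat\nu(-t)\to0$. On the other hand, the reflection of $\nu$ is exactly $e^x\nu(dx)$. The measures are tight, because $\int e^xd\nu=\nu(\R)\le1$ and $\int e^{-x}d\nu\le\|\sigma_1^{-1/2}R\sigma_1^{1/2}\|^2\le C$. Every weak limit is thus symmetric and unchanged under multiplication by $e^x$, so it is supported at $0$. Hence
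\[
\|[R,\sigma_1^{1/2}]\|_2^2=2\int_{x<0}(1-e^{x/2})^2\,d\nu\to0\,,
\]
and $\|[R,\sigma_1]\|_1\le2\|[R,\sigma_1^{1/2}]\|_2$.
\end{proof}

Consider the measurement on $B_r$ with Kraus operators $c_\pm:=((1\pm R)/2)^{1/2}$. Its outcomes have probabilities $p_\pm=\la c_\pm^2\ra\in[1/4,3/4]$. For a state $\omega$ involving $B_r$, write $\omega^\pm:=c_\pm\omega c_\pm/p_\pm$, and let $H^\pm$ denote entropies in these conditioned states. They are still symmetric among the unrevealed spins.

\begin{proposition}[The outcome does not affect entropies]\label{PropFdS}
For every fixed channel $\Lambda$ on one spin, $J_\Lambda(\sigma_1^\pm)-J_\Lambda(\sigma_1)\to0$.
\end{proposition}

\begin{proof}
Let $A_i$ be the output of $\Lambda$ applied to the depolarised spin $i$. Let $\omega$ be the state of $A_1\cdots A_sB_r$, or that of $B_r$. The state $\omega^\pm$ has the same spectrum as $\tilde\omega:=\omega^{1/2}c_\pm^2\omega^{1/2}/p_\pm\le3\omega$. Since $H(\tilde\omega)=-\tr\tilde\omega\ln\omega-D(\tilde\omega\|\omega)$ and $0\le D(\tilde\omega\|\omega)\le\ln3$,
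\[
|H(\omega^\pm)-H(\omega)|\le3\Var(\omega)^{1/2}+\ln3=o(s)
\]
by \eqref{conc}. Using subadditivity, then this estimate, then the chain rule and \eqref{good},
\begin{equation}\label{lower}
H^\pm(A_1\mid B_r)\ge\frac{H^\pm(A_1\cdots A_s\mid B_r)}s=\frac{H(A_1\cdots A_s\mid B_r)}s+o(1)\ge H(A_1\mid B_r)-o(1)\,.
\end{equation}
Expanding $c_\pm$ in powers of $R$, Lemma~\ref{LemCentral} gives $\|p_+\sigma_1^++p_-\sigma_1^--\sigma_1\|_1\to0$. Conditional entropy is concave, and it is uniformly continuous in trace norm with a modulus depending only on the dimension of $A_1$ \cite{AF}. So $\sum_\pm p_\pm H^\pm(A_1\mid B_r)\le H(A_1\mid B_r)+o(1)$. Together with \eqref{lower} and $p_\pm\ge1/4$, this proves the claim.
\end{proof}

\subsection{Concentration of multioverlaps}

\begin{proof}[Proof of Theorem~\ref{ThMO}]
Let $u^+$ be the cocycle of $\sigma_1^+$. We compute $p_+\tr\ph^+P(u^+)$ in two ways. Since $\sigma_1^+\ge(\eta/q)\ph^+$, Proposition~\ref{PropFdS} and Lemma~\ref{LemDict} give
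\[
p_+\tr\ph^+P(u^+)=p_+\la P(u_1)\ra+o(1)=\tfrac12\big(\la R\ra+\la R\ra^2\big)+o(1)\,.
\]
Next apply Lemma~\ref{LemStab} with $\alpha=\sigma_1$, $\beta=1\otimes\ph$ and $Ux=\sum_\pm|\pm\ra\otimes c_\pm x\otimes|\pm\ra$, tracing out the last factor. The loss of relative entropy is $J_{\id}(\sigma_1)-\sum_\pm p_\pm J_{\id}(\sigma_1^\pm)$, which vanishes by Proposition~\ref{PropFdS}. We obtain $u^+(t)c_+\approx c_+u_1(t)$ and $u^+(t)^*c_+\approx c_+u_1(t)^*$. Moving $c_+$ through one factor at a time gives $P(u^+)c_+\approx c_+P(u_1)$. Thus
\[
p_+\tr\ph^+P(u^+)=\la c_+P(u^+)c_+\ra=\la c_+^2P(u_1)\ra+o(1)=\tfrac12\big(\la R\ra+\la R^2\ra\big)+o(1)\,,
\]
where $\la RP(u_1)\ra=\la R^2\ra$ by symmetry. Comparing the two expressions gives $\la R^2\ra-\la R\ra^2\to0$.
\end{proof}

\section{Asymptotic decoupling: proof of Theorem~\ref{ThDec}}\label{SecDec}

By symmetry, replacing $P_k(u_k)$ by $R_{P_k}$ in $\la P_1(u_1)\cdots P_k(u_k)\ra$ changes it by $O(1/n)$. We have just shown that $R_{P_k}\approx\la P_k(u_1)\ra$. By induction on $k$,
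\[
\la P_1(u_1)\cdots P_k(u_k)\ra-\prod_{j\le k}\la P_j(u_1)\ra\to0\,.
\]
By Lemma~\ref{LemComm}, an entry of $u_{\{1,\dots,k\}}(t)$ is asymptotically a product of entries of $u_1(t),\dots,u_k(t)$, and factors belonging to different spins may be reordered. For the cocycle $u_1(t)^{\otimes k}$ of $\sigma_1^{\otimes k}$, these three properties hold exactly. So $\sigma_{\{1,\dots,k\}}$ and $\sigma_1^{\otimes k}$ satisfy condition (a) of Lemma~\ref{LemDict}, and hence agree on $J_\Theta$.

It remains to remove $\eta$. These two states are within $2k\eta$ in trace norm of $\rho^{(k)}$ and $(\rho^{(1)})^{\otimes k}$ respectively, and have the same marginals on the data. Truncating \eqref{Jseries} after $M$ terms and using the second bound in \eqref{Tbounds}, the values of $J_\Theta$ differ by at most $C(M\eta+1/M)$, where $C$ depends only on $k$ and $\Theta$. Let $N\to\infty$, then $\eta\to0$, then $M\to\infty$.\qed

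\section{The replica symmetric formula: proof of Theorem~\ref{ThRS}}\label{SecFormula}

We erase each register with probability $1-p$ and identify the derivative of the entropy in $p$. Calculations on trees bound this derivative from both sides. The bounds need not meet for the original circuit, but they do for a spatially coupled one, and Theorem~\ref{ThDec} shows that the two circuits have the same entropy density.

\subsection{Calculus of messages}
The mixture $\sum_jp_jW_j$ is the channel that applies $W_j$ with probability $p_j$ and also outputs $j$. The quantities $e$ and $G_t$ and the outgoing messages are affine in each incoming message. Mixtures and outgoing messages are monotone in each argument. Orders and mixtures of configurations are taken componentwise. We define the symmetric pairing
\[
m\cdot m':=\sum_{t<T}d_t\big(e(W_t,V'_t)+e(V_t,W'_t)\big)
\]
and extend it linearly to formal differences. Then $\cB(m)=G(m)+\frac12m\cdot m$, where $G:=\sum_tG_t$. If a leg of a gate receives the message $W$ and its outgoing message is $W^{\rm out}$, the definitions give
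\begin{equation}\label{leg}
G_t(\dots,W,\dots)=G_t(\dots,\nul,\dots)-e(W,W^{\rm out})\,.
\end{equation}

\begin{lemma}\label{LemMsg}
Mixtures, outgoing messages, $e$ and $G_t$ extend continuously to the completion. There, every monotone sequence converges, and
\begin{equation}\label{super}
(m'-m)\cdot(\tilde m'-\tilde m)\ge0\qquad\text{whenever }m\preceq m'\text{ and }\tilde m\preceq\tilde m'.
\end{equation}
\end{lemma}

\begin{proof}
Since $\tau$ is invertible, the diamond distance between two channels is comparable to the trace distance between their forward states, with constants depending only on $\tau$. So mixtures and outgoing messages are Lipschitz.

For $e$ we use the argument of \cite{AF,Win}. Given $V$, let $f(\omega)$ be the mutual information of $(V\otimes\id)\omega$, for states $\omega$ of a wire and another system. Then $0\le f\le C$, and $f$ differs from affine on a mixture with weights $\lambda,1-\lambda$ by at most twice the binary entropy of $\lambda$. If $\|\omega-\omega'\|_1=2\eps$, there are states $\omega_\pm$ with $\omega+\eps\omega_-=\omega'+\eps\omega_+$. Hence $|f(\omega)-f(\omega')|\to0$ as $\eps\to0$, uniformly in $V$ and in the dimensions. With data processing, this shows that $e$ is uniformly continuous. By \eqref{leg}, so is $G_t$.

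An ordered pair in the completion is a limit of pairs $(\Lambda\circ W',W')$ of finite-dimensional messages, so it suffices to prove inequalities for these. Let $W=\Lambda\circ W'$ and $V=\Lambda'\circ V'$. Stinespring dilations embed $E_{W'}$ in $E_W\otimes F$ and $E_{V'}$ in $E_V\otimes F'$. By the chain rule and strong subadditivity,
\[
e(W',V')-e(W,V')-e(W',V)+e(W,V)=I(F;F'\mid E_WE_V)\ge0\,,
\]
which gives \eqref{super}.

Finally, $e(W',\id)-e(W,\id)=I(Q;F\mid E_W)$, where $Q$ is the wire. The theorem of Fawzi and Renner \cite{FR} provides, for any state on $QEF$, a channel from $E$ to $EF$ that reconstructs it from its marginal on $QE$ with trace norm error at most $2I(Q;F\mid E)^{1/2}$. Therefore $\delta(W',W)^2\le C(e(W',\id)-e(W,\id))$. Since $e(\cdot,\id)$ is bounded and monotone, monotone sequences are Cauchy.
\end{proof}

\subsection{Fixed points with erasures}
Let $G^0$ and $\Phi^0$ be defined as $G$ and $\Phi$, but with the registers discarded. For $p\in[0,1]$ put
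\[
G^p:=pG+(1-p)G^0,\qquad\Phi^p:=p\Phi+(1-p)\Phi^0,\qquad\cB^p(m):=G^p(m)+\tfrac12m\cdot m\,.
\]
The map $\Phi^p$ is nondecreasing in $p$ and in its argument. The slope of $\cB^p$ in $p$ is
\[
\gamma(m):=G(m)-G^0(m)=\sum_tH(C_t\mid E_1E_2\cdots)\,,
\]
which is bounded and nonincreasing in $m$. Along $m_\theta:=(1-\theta)m+\theta m'$, \eqref{leg} gives
\begin{equation}\label{grad}
\frac d{d\theta}G^p(m_\theta)=-(m'-m)\cdot\Phi^p(m_\theta)\,,\qquad\frac d{d\theta}\cB^p(m_\theta)=(m'-m)\cdot\big(m_\theta-\Phi^p(m_\theta)\big)\,.
\end{equation}
Iterating $\Phi^p$ from $\nul$ shows that it has a fixed point. Let $b(p):=\inf\{\cB^p(m):\Phi^p(m)=m\}$.

\begin{lemma}\label{LemEnv}
The function $b$ is concave and Lipschitz, and $b(0)=0$. If $b$ is differentiable at $p\in(0,1)$ and $m_j$ are fixed points of $\Phi^p$ with $\cB^p(m_j)\to b(p)$, then $\gamma(m_j)\to b'(p)$.
\end{lemma}

\begin{proof}
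Suppose that $m\preceq m':=\Phi^{p'}(m)$. Then $m_\theta\preceq m'\preceq\Phi^{p'}(m_\theta)$, so $\cB^{p'}(m')\le\cB^{p'}(m)$ by \eqref{grad} and \eqref{super}. The iterates of $m$ increase to a fixed point, and hence $b(p')\le\cB^{p'}(m)$. The same holds with all orders reversed. A fixed point $m$ of $\Phi^p$ is comparable with $\Phi^{p'}(m)$ for every $p'$, so
\[
b(p')\le\cB^{p'}(m)=\cB^p(m)+(p'-p)\gamma(m)\qquad\text{for all }p'\in[0,1]\,.
\]
Thus $b$ is an infimum of affine functions with bounded slopes, and every limit point of $\gamma(m_j)$ is a supergradient of $b$ at $p$. At a fixed point of $\Phi^0$, downward induction on $t$ gives $V_t=\nul$. The systems attached to a gate are then independent, and $\cB^0=0$.
\end{proof}

\subsection{Coupled density evolution}
Fix $p$, a fixed point $m^*$ of $\Phi^p$, and an integer $w\ge1$. For configurations $(m_y)_{y\in\Z}$, let $\bar m_y$ be the uniform mixture of $m_{y-w},\dots,m_{y+w}$. Consider the recursion
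\begin{equation}\label{half}
m_y^{(j)}=m^*\quad\text{for }y\le0\,,\qquad m_y^{(j+1)}=\Phi^p(\bar m_y^{(j)})\quad\text{for }y>0\,.
\end{equation}
Start from $m^{(0)}_y=\nul$ for $y>0$. By induction the iterates lie below $m^*$, increase in $j$ and decrease in $y$. By Lemma~\ref{LemMsg} they converge to a profile $(m_y)$, which decreases as $y\to\infty$ to a fixed point $m_\infty$ of $\Phi^p$. If we start from $\id$ instead, the same holds with all orders reversed.

\begin{lemma}\label{LemShift}
In both cases $\cB^p(m_\infty)\le\cB^p(m^*)+C/w$, where $C$ depends only on the gates.
\end{lemma}

\begin{proof}
Let $\eps=1/(2w+1)$, $a=m_{y-w}$ and $a'=m_{y+w+1}$. Then $\bar m_y=(1-\eps)\tilde m+\eps a$ and $\bar m_{y+1}=(1-\eps)\tilde m+\eps a'$ for a common $\tilde m$. On the segment between them, each component of $\Phi^p$ is a mixture giving weight at least $1-C\eps$ to that component of $\Phi^p(\tilde m)$. Since $a$ and $a'$ are comparable, \eqref{super} shows that each component's contribution to $(a'-a)\cdot x$ lies between $0$ and its value at $x=\id$. So \eqref{grad} gives
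\[
G^p(\bar m_{y+1})-G^p(\bar m_y)=-\tfrac12(\bar m_{y+1}-\bar m_y)\cdot\big(\Phi^p(\bar m_y)+\Phi^p(\bar m_{y+1})\big)+O\big(\eps^2|(a'-a)\cdot\id|\big)\,.
\]
As $m_y\cdot\id$ is monotone and bounded, the errors sum to $O(\eps)$, and the other terms are absolutely summable. Hence
\[
G^p(m_\infty)-G^p(m^*)=-\tfrac12\sum_y(\bar m_{y+1}-\bar m_{y-1})\cdot\Phi^p(\bar m_y)+O(1/w)\,.
\]
Next, $(\bar m_{y+1}-\bar m_{y-1})\cdot m_y$ is the average over $|j|\le w$ of $m_{y+j+1}\cdot m_y-m_y\cdot m_{y-j-1}$. The sum of the latter over $y$ telescopes to $(j+1)(m_\infty\cdot m_\infty-m^*\cdot m^*)$, and $j+1$ has average $1$. Therefore
\[
\cB^p(m_\infty)-\cB^p(m^*)=\tfrac12\sum_y(\bar m_{y+1}-\bar m_{y-1})\cdot\big(m_y-\Phi^p(\bar m_y)\big)+O(1/w)\,.
\]
The terms with $y>0$ vanish. For $y\le0$ and the start $\nul$, we have $\bar m_{y+1}\preceq\bar m_{y-1}$ and $\Phi^p(\bar m_y)\preceq m^*=m_y$, so the term is nonpositive by \eqref{super}. For the start $\id$ both orders are reversed.
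\end{proof}

\subsection{Coupling does not change the entropy}
Fix $w$ and $L\ge2w+1$. Place $N$ gates of each layer at each position $y\in\Z/L\Z$. For each $t$ and $y$, list the $d_tN$ outputs of layer $t$ in uniformly random order, and likewise the $d_tN$ inputs of layer $t+1$. Let $\Pi$ denote all these independent lists.

Split the ranks $1,\dots,d_tN$ into \emph{batches} of $2w+1$ consecutive ranks, indexed within a batch by $j=-w,\dots,w$. A batch is \emph{straight} if each output is joined to the input of the same rank at the same position. It is \emph{shifted} if the output with index $j$ at $y$ is joined to the input of the same rank at $y+j$. The at most $2w$ leftover ranks are always joined straight. If all batches are straight we get $L$ independent copies of the original circuit. If all are shifted we get the \emph{ring circuit}, whose entropy we denote by $H_N^{\rm ring}$.

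We shall repeatedly use the following consequence of \eqref{basic}. Modifying $M$ gates or wires changes the entropy by $O(M)$, because only $O(M)$ registers lie downstream of them, and the joint state of the others is unchanged.

\begin{proposition}\label{PropRing}
For fixed $w$ and $L$, $\E H_N^{\rm ring}=L\,\E H_N+o(N)$.
\end{proposition}

\begin{proof}
We convert the wires of one type $t$ at a time, and write $\tau=\tau_t$. To \emph{cut} a rank is to leave its $L$ outputs unconnected and to feed each of its $L$ inputs with one half of $|\tau\ra$. The other half is called the reference. The $L$ outputs and $L$ references together form one spin.

Take $s_N=\lceil N^{2/3}\rceil$ and $r_N=\lceil N^{5/6}\rceil$, and cut the last $3r_N$ ranks. Let $B_r$ consist of the registers, a classical copy of $\Pi$, and the last $r<r_N$ spins. Then $H(B_r)$ equals the constant $H(\Pi)$ plus the mean entropy of the uncut circuit, up to $O(r_N)$. There are $O(N)$ batches, and only $O(r_N)$ meet the cut ranks. So it suffices to show that switching any other batch from straight to shifted changes $\E_rH(B_r)$ by $o(1)$, uniformly. We consider the worst batch for each $N$.

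Cut this batch as well, and let $\rho$ be the resulting state of the spins and the data. Cut ranks can be permuted separately in each of the $2L$ lists, at the price of a unitary on the copy of $\Pi$. In particular \eqref{sym} holds, and \eqref{conc} holds by the Appendix.

Joining an output to an input amounts to contracting the output and the reference with $\la\zeta|:=\sum_a\tau(a)^{-1/2}\la aa|$, since contracting $\la\zeta|$ with one half of $|\tau\ra$ gives the identity map. So, with the batch wired in either way, the state of $B_r$ is
\[
\omega=\tr_{\rm spins}[Z\rho]\,,\qquad Z=Z_1\cdots Z_{L(2w+1)}\,,
\]
where $Z_l=|\zeta\ra\la\zeta|$ acts on the two ends of the $l$th wire and the trace is over the unrevealed spins. With $\ph$ the state of $B_r$ under $\rho$,
\begin{equation}\label{incr}
H(\omega)-H(\ph)=-D(\omega\|\ph)-\tr\big[\rho\,(Z-1)(\ln\ph+H(\ph))\big]\,.
\end{equation}

Consider the first term. By the separate symmetries, we may move the $k=2L(2w+1)$ ends to $k$ different unrevealed spins. Then $D(\omega\|\ph)=J_\Theta(\rho^{(k)})$ for the completely positive map $\Theta=\tr[Z\,\cdot\,]$. By Theorem~\ref{ThDec} we may replace $\rho^{(k)}$ by $(\rho^{(1)})^{\otimes k}$, with an error $o(1)$ on average over $r$. Each end now has its own copy of $B_r$. By rotation invariance, the joint state of an output at position $y$ and $B_r$ does not depend on $y$, up to a unitary on $B_r$, and the same holds for references. So $J_\Theta((\rho^{(1)})^{\otimes k})$ is the same for the two wirings.

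The second term in \eqref{incr} is negligible. Write $Z-1=\sum_l(Z_l-1)Z_{l+1}Z_{l+2}\cdots$. The partial expectation of $Z_l$ in the state $\tau$, on either side, is the identity. So $Z_l-1$ is a finite sum of terms $a\otimes a'$ with $a,a'$ Hermitian and $\tr\tau a=\tr\tau a'=0$. By symmetry, we may replace $a$ and $a'$ by their averages $\bar a$ and $\bar a'$ over $r_N$ unrevealed ranks not used by the other ends. The references are in a product state and independent of the outputs. With probability $1-O(1/N)$, the gates upstream of two given outputs form disjoint trees, and the two outputs are then in the state $\tau\otimes\tau$. Hence
\[
\tr\rho\,\bar a^2\bar a'^2\le C\Big(\frac1{r_N}+\frac1N\Big)\frac1{r_N}\,.
\]
All the factors act on different systems. By Cauchy--Schwarz, the second term is at most $Cr_N^{-1}\Var(\ph)^{1/2}=O(\sqrt N/r_N)=o(1)$ in absolute value.
\end{proof}

\subsection{Matching the two bounds}

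\begin{proof}[Proof of Theorem~\ref{ThRS}]
Take $w\ge3$ and $L=w^2$, and call the positions $-w+1,\dots,0$ of the ring the \emph{seed}. In circuit $(+)$, each gate of the seed is replaced by one that stores its inputs and emits halves of fresh pairs $|\tau\ra$, storing the other halves. Its outgoing messages are $\id$. In circuit $(-)$, it is replaced by a gate that discards its inputs and emits independent copies of $\tau$. Its outgoing messages are $\nul$.

Keep each register outside the seed independently with probability $p$. Let $h^\pm_N(p)$ be the mean entropy of the kept registers together with those of the seed. By Proposition~\ref{PropRing},
\begin{equation}\label{ends}
h_N^\pm(0)=O(wN)\,,\qquad h_N^\pm(1)=L\,\E H_N+O(wN)+o(N)\,,
\end{equation}
where the constants in $O(\cdot)$ depend only on the gates. Moreover
\[
\frac d{dp}h^\pm_N(p)=\sum_{v\text{ outside the seed}}\E H(C_v\mid\text{the other kept registers, including the seed})\,.
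\]

Fix $j$ and a gate $v$ at a position $y\in\{1,\dots,L-w\}$. With probability $1-o(1)$, the ball of radius $j+2T$ around $v$ is a tree. The differences of positions along its edges are asymptotically independent and uniform on $\{-w,\dots,w\}$. Consider the ball of radius $j$. The gates upstream of the wires entering it form disjoint trees outside it, so these wires are in a product of the states $\tau_t$. Discarding all registers outside this ball therefore amounts to attaching $\nul$ to all its boundary legs.

Conversely, the registers outside the ball can be produced by a channel from the systems obtained by attaching $\id$ to the boundary legs. Indeed, the joint state of all outputs of those upstream gates extends the product of the $\tau_t$, so it is obtained by applying a channel to the purifying systems. The remaining outside gates act on what this channel produces and on the wires leaving the ball. By data processing, the conditional entropy of $C_v$ lies between its values on the tree with boundary $\id$ and with boundary $\nul$.

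In circuit $(+)$ use the boundary $\nul$. The positions and erasures on the tree are the labels of the mixtures. So the messages reaching $v$ result from $j$ steps of the recursion that sets $m_y$ to $\Phi^p(\bar m_y)$ outside the seed and to $\id$ on the seed. By induction, on $-w<y\le L$ these dominate the iterates $m_y^{(j-1)}$ of \eqref{half} started from $\nul$, for any fixed point $m^*$. Summing over the $T$ layers, the conditional entropies at position $y$ are at most $\gamma(\bar m_y^{(j-1)})+o(1)$. As $j\to\infty$ this bound tends to $\gamma(\bar m_y)\le\gamma(m_\infty)$. Thus
\[
f_w(p):=\limsup_{N\to\infty}\frac1{LN}\frac d{dp}h_N^+(p)\le\gamma(m_\infty)+\frac Cw\,.
\]
Choose $m^*$ with $\cB^p(m^*)\le b(p)+1/w$. By Lemmas~\ref{LemShift} and~\ref{LemEnv}, $\limsup_wf_w(p)\le b'(p)$ for almost every $p$. All these derivatives are uniformly bounded. By \eqref{ends} and Fatou's lemma, applied first in $N$ and then in $w$,
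\[
\limsup_{N\to\infty}\frac{\E H_N}N\le\limsup_{w\to\infty}\int_0^1f_w(p)\,dp\le\int_0^1b'(p)\,dp=b(1)\,.
\]

In circuit $(-)$ use the boundary $\id$ and compare with \eqref{half} started from $\id$. All orders are reversed, and the normalised derivative has lower limit at least $\gamma(m_\infty)-C/w$. Lemmas~\ref{LemShift} and~\ref{LemEnv} apply as before and give $\liminf_N\E H_N/N\ge b(1)$. Finally, $H_N$ has variance $O(N)$ by the Appendix, and $b(1)$ is the infimum in the theorem.
\end{proof}

\section*{Appendix}

\subsection*{Variance of the free energy for a fixed circuit}
Let $\omega$ be the state of the registers of a circuit with $M$ gates. Suppose that, for each gate $v$, the registers of $v$ and of the gates downstream of it have total dimension at most $K$. We claim that
\[
\Var(\omega)\le2KM\,.
\]
The proof is an Efron--Stein argument, related to the Poincar\'e inequality of \cite{DMRF}.

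Dilate each gate $v$ to a unitary with its own pure ancilla, and let $\Psi$ be the final pure state. Let $P_v$ be the projection on the initial state of the ancilla of $v$, conjugated by the whole circuit. These projections commute and their product is $|\Psi\ra\la\Psi|$, so $1-|\Psi\ra\la\Psi|\le\sum_v(1-P_v)$. Each $P_v$ acts only on the outputs of $v$ and of the gates downstream. If $\omega_v$ is the state of the other registers, then $\ln\omega_v$ commutes with $P_v$, and $(1-P_v)(\ln\omega_v)\Psi=0$. Here logarithms and inverses are taken on supports. Therefore
\[
\Var(\omega)\le\sum_v\|(1-P_v)(\ln\omega)\Psi\|^2\le\sum_v\|(\ln\omega-\ln\omega_v)\Psi\|^2 .
\]
Let $(\lambda_a,|a\ra)$ and $(\mu_b,|b\ra)$ be the eigenpairs of $\omega$ and $1\otimes\omega_v$ with positive eigenvalues. Using $\ln^2x\le x+1/x$ and \eqref{basic}, the term indexed by $v$ is
\[
\sum_{a,b}\lambda_a|\la a|b\ra|^2\ln^2\frac{\lambda_a}{\mu_b}\le\tr\big[\omega^2(1\otimes\omega_v)^{-1}\big]+\tr[1\otimes\omega_v]\le2K\,.
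\]

\subsection*{Variance for a random wiring}
Now consider a circuit of bounded depth with $O(N)$ gates of bounded size, wired according to a fixed number of independent uniform permutations $\Pi$ of $O(N)$ elements. A transposition changes $H(\omega_\Pi)$ by $O(1)$. Exposing the permutations one entry at a time thus gives a martingale with $O(N)$ bounded increments, and $H(\omega_\Pi)$ has variance $O(N)$.

If a classical copy of $\Pi$ is appended to the data then, since $\Pi$ is uniform, the free energy has variance
\[
\E\Var(\omega_\Pi)+\E\big(H(\omega_\Pi)-\E H(\omega_\Pi)\big)^2=O(N)\,.
\]
The states in \eqref{conc} that occur in Proposition~\ref{PropRing} are of this kind: the pairs $|\tau\ra$, the channels $\Lambda$ and the storing of revealed spins count as additional gates. The bound is uniform in $r$ and in the batch.

\begin{thebibliography}{99}
\small
\bibitem{AF} R. Alicki and M. Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37, 2004.
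\bibitem{BP} J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. \emph{Comm. Math. Phys.} 393, 2022.
\bibitem{BH} F. Brand\~ao and A. Harrow. Product-state approximations to quantum states. \emph{Comm. Math. Phys.} 342, 2016.
\bibitem{CV} E. Carlen and A. Vershynina. Recovery map stability for the data processing inequality. \emph{J. Phys. A} 53, 2020.
\bibitem{CSW} M. Christandl, N. Schuch and A. Winter. Entanglement of the antisymmetric state. \emph{Comm. Math. Phys.} 311, 2012.
\bibitem{CHL} A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. M\"uller, K. Panagiotou and M. Pasch. Inference and mutual information on random factor graphs. arXiv:2007.07494.
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333, 2018.
\bibitem{dlS} M. de la Salle. Complete isometries between subspaces of noncommutative $L_p$-spaces. \emph{J. Operator Theory} 64, 2010.
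\bibitem{DMRF} G. De Palma, M. Marvian, C. Rouz\'e and D. Stilck Fran\c{c}a. Limitations of variational quantum algorithms: a quantum optimal transport approach. \emph{PRX Quantum} 4, 2023.
\bibitem{FdS} L. De Sanctis and S. Franz. Self-averaging identities for random spin systems. In \emph{Spin Glasses: Statics and Dynamics}, Birkh\"auser, 2009.
\bibitem{DM} T. Dominguez and J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233.
\bibitem{FR} O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Comm. Math. Phys.} 340, 2015.
\bibitem{GMU} A. Giurgiu, N. Macris and R. Urbanke. Spatial coupling as a proof technique and three applications. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{GJ} M. Gu\c{t}\u{a} and A. Jen\v{c}ov\'a. Local asymptotic normality in quantum statistics. \emph{Comm. Math. Phys.} 276, 2007.
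\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz and A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Comm. Math. Phys.} 246, 2004.
\bibitem{ILW} B. Ibinson, N. Linden and A. Winter. Robustness of quantum Markov chains. \emph{Comm. Math. Phys.} 277, 2008.
\bibitem{KYMP} S. Kumar, A. Young, N. Macris and H. Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{MPRP} A. Mandal, C. Piveteau, J. Renes and H. Pfister. Quantum message passing convergence and vanishing block-error probability for random LDPC codes. arXiv:2609.05857.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{NRSR} A. Nahum, S. Roy, B. Skinner and J. Ruhman. Measurement and entanglement phase transitions in all-to-all quantum circuits, on quantum trees, and in Landau-Ginsburg theory. \emph{PRX Quantum} 2, 2021.
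\bibitem{Petz} D. Petz. Monotonicity of quantum relative entropy revisited. \emph{Rev. Math. Phys.} 15, 2003.
\bibitem{Renes} J. Renes. Belief propagation decoding of quantum channels by passing quantum messages. \emph{New J. Phys.} 19, 2017.
\bibitem{SLR} A. Sauliere, G. Lami, P. Ribeiro, A. De Luca and J. De Nardis. Error-correction transitions in finite-depth quantum channels. arXiv:2603.20369.
\bibitem{SV} L. Shou and A. Vikram. Depth-3 volume-law entanglement in many-body dynamics on graphs. arXiv:2612.00128.
\bibitem{Win} A. Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \emph{Comm. Math. Phys.} 347, 2016.
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. Nguyen and H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\end{thebibliography}

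\end{document}
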